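# Order-Optimal Convergence of Projected Stochastic Gradient Descent for Nonlinear Ill-Posed Problems with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iterative reconstruction, pointwise bounds on the unknown are usually enforced by truncating after each gradient step. Even for linear problems and full gradients, the general theory of this method gives only weak convergence. We prove order-optimal rates in norm for projected stochastic gradient descent, applied to finitely smoothing nonlinear operators that satisfy the tangential cone condition. The rates hold for an explicit range of smoothness indices, with constant or decaying step sizes, under *a priori* stopping and under the discrepancy principle. For smoothing order below two they need no condition on the active set, and for higher orders a geometric condition suffices. Applications include X-ray tomography, deconvolution and the identification of a potential. The smoothing hypothesis is sharp: if the orders in its upper and lower bounds differ by an arbitrarily small amount, the iteration may fail to converge.

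**Keywords**: stochastic gradient descent, projected Landweber method, box constraints, convergence rates, discrepancy principle

**AMS Subject Classifications**: 65J20, 65J22, 47J06

## 1 Introduction

We consider the recovery of a function subject to pointwise bounds from a system of ill-posed equations,
$$
F_i(x)=y_i^\dagger,\quad i=1,\dots,n,\qquad x\in C:=\{x\in X:\ b_-\le x\le b_+\text{ a.e.}\}. \tag{1.1}
$$
Here $X=L^2(\Omega)$, with $\Omega$ a domain in $\mathbb R^d$ or a flat torus, and each $F_i$ maps $C$ into a Hilbert space $Y$. The bounds are constants with $-\infty\le b_-\le0\le b_+\le\infty$, so the nonnegativity constraint is included. We write $F=n^{-1/2}(F_1,\dots,F_n)$ and scale the data in the same way. Problem (1.1) is assumed to have a solution $x^\dagger$, and the available data satisfy $\|y^\delta-y^\dagger\|\le\delta$.

Bounds of this kind are known for attenuation coefficients, image intensities and coefficients of differential equations. The projection onto $C$ is the truncation $Px=\min(b_+,\max(b_-,x))$, which leads to the following standard method.

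**Algorithm 1** (projected SGD). Choose $x_1^\delta=x_1\in C$. For $k=1,2,\dots$, draw $i_k$ independently and uniformly from $\{1,\dots,n\}$, and set
$$
x_{k+1}^\delta=P(x_k^\delta-\eta_kg_k),\qquad g_k=F_{i_k}'(x_k^\delta)^*\big(F_{i_k}(x_k^\delta)-y_{i_k}^\delta\big).
$$

For $n=1$ this is the projected Landweber method [6, 18]. Without $P$, it was analyzed by Jin, Zhou and Zou [13], building on [9]. At the end of their Section 3 they observe that applications come with box constraints. They suggest that the regularizing property carries over because $P$ is nonexpansive.

Nonexpansiveness is not enough. Eicke [6] proved weak convergence of the projected Landweber method and conjectured strong convergence. For general convex sets the conjecture is false, by Hundal's example [10]; see [3, Section 8.4.1]. Norm convergence is available for special constraints or under restrictive conditions on the operator [2, 4]. Rates are available if the problem is stable on the constraint set [5]. Projected gradient methods for nonlinear problems are also studied in [16].

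These difficulties have motivated other algorithms [2, 19]. The closest rate result is due to Q. Jin [14], following [15]. It gives order-optimal rates for stochastic mirror descent with *a posteriori* stopping. That method handles constraints by updating a dual variable which is never truncated, and the analysis uses the fact that its increments lie in the range of $F'(x^\dagger)^*$. Algorithm 1 loses this property as soon as it truncates. For the discrepancy principle in unconstrained linear SGD, see [11, 12].

In this work we prove order-optimal rates for Algorithm 1 itself. To our knowledge, no such rates were known on a box where the problem remains ill-posed, even for $n=1$ and linear $F$. The key observation is that truncation decreases a whole family of Sobolev-type distances to suitably smoothed elements of $C$. An induction over this family then replaces the range property. The observation rests on the contraction property of Dirichlet forms [8]. A related compatibility between a convex set and a resolvent appears in the regularity theory of variational inequalities [1].

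Section 2 presents the results. Section 3 proves the rates and the regularizing property, and Section 4 constructs the counterexample. Section 5 lists what remains open, and the appendix verifies the examples.

## 2 Main results and discussions

Let $A\ge0$ be a self-adjoint operator in $X$, and let $\Lambda=(I+A)^{1/2}$. We denote by $X_r$ the Hilbert scale with norms $\|v\|_r=\|\Lambda^rv\|$ [7, Chapter 8], and we set $t_k=\sum_{i<k}\eta_i$.

**Assumption 2.1.**

(i) For $x\in C$ there are linear operators $F_i'(x):X\to Y$ with $\|F_i'(x)\|\le L$. For some $\eta\in[0,\frac12)$,
$$
\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|,\qquad x,\tilde x\in C.
$$

(ii) $P$ maps $X_1$ into itself, and $\|A^{1/2}Px\|\le\|A^{1/2}x\|$ for $x\in X_1$.

(iii) There are $a\ge1$ and $c_1,c_2>0$ such that
$$
c_1\|v\|_{-a}\le\|F'(x)v\|\le c_2\|v\|_{-a},\qquad x\in C,\ v\in X.
$$

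(iv) $x_1\in C\cap X_1$, $0<\eta_k\le L^{-2}$, and $\sum_k\eta_k=\infty$.

Part (i) is the tangential cone condition. As in [13], it is imposed on the whole system and not on the individual equations. Part (ii) holds for $A=-\Delta$ with Dirichlet, Neumann or periodic conditions. It also holds for the fractional powers of these operators with exponent in $(0,1)$. Hence the restriction $a\ge1$ in the smoothing condition (iii) is only a normalization of the scale. Parts (i) and (iii) imply
$$
\frac{c_1}{1+\eta}\|x-\tilde x\|_{-a}\le\|F(x)-F(\tilde x)\|\le\frac{c_2}{1-\eta}\|x-\tilde x\|_{-a},\qquad x,\tilde x\in C, \tag{2.1}
$$
so $x^\dagger$ is unique.

By (iii), $F'(x)$ extends to $X_{-a}\supset X_{-1}$. Let $\mu,c_3\ge0$ be constants such that, for $x,\tilde x\in C\cap X_1$ and $D=F(x)-F(\tilde x)$,
$$
\langle D,F'(x)A(x-\tilde x)\rangle\ge-\mu\|D\|\,\|x-\tilde x\|_{2-a}-c_3\|D\|^2 . \tag{2.2}
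$$
This is no additional assumption, since $\mu=c_2$ is always admissible. If $F$ is linear and $F^*F$ commutes with $A$, then $\mu=0$ is admissible. We put
$$
\kappa=\frac{2(1+\eta)\mu}{(1-2\eta)c_1},\qquad s^*=\frac1{1+\kappa}\in(0,1].
$$

**Assumption 2.2.** The index $s$ lies in $(0,s^*)$, and one of the following holds.

(i) $a+s\le2$.

(ii) $A=-\Delta$ with one of the above boundary conditions, and $x^\dagger$ is bounded with compact support in $\Omega$. Moreover, there is $c_0>0$ with the following property. For every ball $B\subset\Omega$ of sufficiently small radius $r$, there is a ball $B'\subset\Omega$ of radius $r$, with center within $r/c_0$ of that of $B$, such that
$$
\min(x^\dagger-b_-,\,b_+-x^\dagger)\ge c_0\operatorname{osc}_Bx^\dagger\quad\text{a.e. in }B'. \tag{2.3}
$$

Here $\operatorname{osc}$ is the essential oscillation, and on a torus the support condition is void. Condition (2.3) is trivial if $x^\dagger$ stays away from the bounds, but it also allows large active sets. For example, let $b_-=0$, let $\sup x^\dagger<b_+$, and let $G\Subset\Omega$ be a Lipschitz domain. Suppose $x^\dagger$ is comparable to $\Phi(\operatorname{dist}(\cdot,\Omega\setminus G))$, where $\Phi$ is nondecreasing, vanishes only at $0$, and may jump there. Then (2.3) holds: near $\partial G$, shift $B$ along an interior cone.

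To avoid computing the full residual at every step, we allow the discrepancy principle to be tested at random times. Fix $\tau>2(1-\eta)/(1-2\eta)$ and $\alpha\in(0,1]$. Each index is marked independently with probability $\alpha$, and
$$
k^*=\min\{k\text{ marked}:\ \|F(x_k^\delta)-y^\delta\|\le\tau\delta\}.
$$
The classical rule corresponds to $\alpha=1$.

**Theorem 2.1** (convergence rates). *Let Assumptions 2.1 and 2.2 hold, and let $x^\dagger\in X_s$. There are constants $c,t_*,\delta_*>0$ such that*
$$
\mathbb E[\|x_k^\delta-x^\dagger\|^2]\le c\big(t_k^{-s/a}+t_k\delta^2\big)\qquad\text{whenever }t_k\ge t_*,\ \delta\ge0 .
$$
*For $0<\delta\le\delta_*$, the index $k^*$ is almost surely finite, and*
$$
\mathbb E[\|x_{k^*}^\delta-x^\dagger\|^2]\le c\,\delta^{\frac{2s}{a+s}},\qquad \mathbb E[t_{k^*}]\le c\,\delta^{-\frac{2a}{a+s}} .
$$
*The constant $c$ depends only on $x^\dagger,A,C,a,s,\eta,c_1,c_2,\mu$ and $\tau$.*

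**Remark 2.1.** Let $K=F'(x^\dagger)$. By Assumption 2.1(iii) and interpolation, $X_s$ is the range of $(K^*K)^\nu$ with $\nu=s/(2a)$. Thus $x^\dagger\in X_s$ is the source condition of [13], with no smallness requirement, and the mean squared error has the optimal order $\delta^{4\nu/(2\nu+1)}$ [7]. In the examples below, the bounds do not improve this worst-case order, because small localized oscillations can be added wherever a function stays away from them.

**Remark 2.2.** The number of equations enters only through $t_*$ and $\delta_*$. With $\eta_k=L^{-2}$ and $\alpha=1/n$, the expected number of evaluations of single equations, tests included, is at most $cL^2\delta^{-2a/(a+s)}$ for small $\delta$. The corresponding bound for the projected Landweber method is $cn\sup_x\|F'(x)\|^2\delta^{-2a/(a+s)}$.

Convergence itself requires no smoothness.

**Theorem 2.2** (regularizing property). *Let Assumption 2.1 hold. Suppose that $a<2$, or that $x^\dagger$ satisfies Assumption 2.2(ii). Then $\mathbb E[\|x^\delta_{k(\delta)}-x^\dagger\|^2]\to0$ as $\delta\to0$, both for $k(\delta)=k^*$ and for every deterministic choice with $k(\delta)\to\infty$ and $\delta^2t_{k(\delta)}\to0$.*

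The following applications are verified in the appendix.

**Example 2.1** (X-ray tomography). Consider the X-ray transform on a bounded Lipschitz domain, with the directions split into $n$ blocks. Then $a=1$, $s^*=1$ and $X_s=H^{s/2}(\Omega)$. Algorithm 1 therefore converges in norm for every $x^\dagger\in C$, and it is order optimal for all $\nu\in(0,\frac12)$. For bounded images of bounded variation, the root mean squared error is $O(\delta^{1/2-\epsilon})$ for every $\epsilon>0$. With a pointwise nonlinearity in the data, as in beam hardening, $s^*=1-O(\eta)$.

**Example 2.2** (deconvolution). For periodic convolution with a kernel whose Fourier coefficients have modulus comparable to $(1+|\xi|)^{-a}$, one has $X_s=H^s$ and $s^*=1$.

**Example 2.3** (potential identification). Let $F_i(x)=w_i\in L^2(\Omega)$, where $-\Delta w_i+xw_i=0$ in $\Omega$ and $w_i=f_i$ on $\partial\Omega$. Suppose that $\Omega$ is smooth and bounded, $d\le3$, and the $f_i\ge0$ are smooth with $\sum_if_i>0$. Let $b_-=0$ and $b_+<\lambda_1/2$, where $\lambda_1$ is the first Dirichlet eigenvalue. Then Assumption 2.1(i)–(iii) holds on the entire box, with $a=2$.

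Our last result shows that the two orders in Assumption 2.1(iii) cannot be allowed to differ.

**Theorem 2.3** (failure of convergence). *Let $a\ge1$, $\Omega=\mathbb R/4\mathbb Z$, $A=-\Delta$, $b_-=0$, $b_+\in[2,\infty]$, and $x^\dagger=\min(1,\operatorname{dist}(\cdot,[-2,-1]))$. There is a linear operator $K:X\to X$ with*
$$
c_\epsilon^{-1}\|v\|_{-a-\epsilon}\le\|Kv\|\le c_\epsilon\|v\|_{-a+\epsilon}\qquad\text{for every }\epsilon>0, \tag{2.4}
$$
*and a smooth function $w$ of norm one in the range of $K^*$, with the following property. Let $x_1=x^\dagger+\rho w$ with $\rho>0$ sufficiently small. For any linear $F_1,\dots,F_n$ with $\|Fv\|=\|Kv\|$, and any step sizes as in Assumption 2.1(iv), the iterates for exact data satisfy*
$$
\mathbb E\Big[\inf_k\|x_k-x^\dagger\|^2\Big]\ge\tfrac12\|x_1-x^\dagger\|^2 .
$$

**Remark 2.3.** This problem satisfies all the assumptions of [13] on the operator and the solution, so unprojected SGD converges at the rates proved there. Once the correct bound $x\ge0$ is enforced, no stopping rule yields convergence. The extension suggested in [13] is therefore false in general. Note that $x^\dagger$ belongs to $X_1$ and satisfies (2.3).

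## 3 Convergence rates

In this section, $c$ denotes a generic constant with the dependence stated in Theorem 2.1. The $\sigma$-algebra $\mathcal F_k$ is generated by $i_1,\dots,i_{k-1}$ and the first $k$ marks. We write $r_k=F(x_k^\delta)-y^\delta$ and $e_k=x_k^\delta-x^\dagger$.

### 3.1 Descent in two norms

The first lemma is a variant of [13, Proposition 3.1] in which the comparison point need not be a solution. It uses only Assumption 2.1(i) and the bound on $\eta_k$.

**Lemma 3.1.** *Let $\tilde x\in C$ and $\tilde\delta\ge\|F(\tilde x)-y^\delta\|$. Put $v=x_k^\delta-\tilde x$ and $D=F(x_k^\delta)-F(\tilde x)$. Then*
$$
\mathbb E[\|x_{k+1}^\delta-\tilde x\|^2|\mathcal F_k]\le\mathbb E[\|v-\eta_kg_k\|^2|\mathcal F_k]\le\|v\|^2-\eta_k(\|D\|+\tilde\delta)\big((1-2\eta)\|D\|-\tilde\delta\big).
$$

*Proof.* The first inequality holds because $P$ is nonexpansive. For the second, note that $\mathbb E[g_k|\mathcal F_k]=F'(x_k^\delta)^*r_k$ and $\eta_k\mathbb E[\|g_k\|^2|\mathcal F_k]\le\|r_k\|^2$. Since $\|F'(x_k^\delta)v-D\|\le\eta\|D\|$ and $\|r_k-D\|\le\tilde\delta$,
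$$
\begin{aligned}
\|r_k\|^2-2\langle r_k,F'(x_k^\delta)v\rangle&\le\|r_k-D\|^2-\|D\|^2+2\eta\|r_k\|\|D\|\\
&\le\tilde\delta^2-\|D\|^2+2\eta(\|D\|+\tilde\delta)\|D\|.
\end{aligned}
$$
Factoring the last expression gives the claim. ∎

Take $\tilde x=x^\dagger$ and $\tilde\delta=\delta$, and let $\chi_k$ be the indicator of $\{\|r_k\|\le\tau\delta\}$. If $\chi_k=0$, then $\|D\|\ge(\tau-1)\delta$. If $\chi_k=1$, then $\|D\|\le(\tau+1)\delta$. Hence
$$
\mathbb E[\|e_{k+1}\|^2|\mathcal F_k]\le\|e_k\|^2+\eta_k\delta^2(c\chi_k-c_\tau),\qquad c_\tau=\tau\big((1-2\eta)(\tau-1)-1\big)>0. \tag{3.1}
$$

For $h\in(0,1]$ define
$$
|v|_h^2=\|v\|^2+h^2\|A^{1/2}v\|^2,\qquad J_h=(I+h^2A)^{-1}.
$$
Truncation is in general not nonexpansive for $|\cdot|_h$. It does, however, decrease the distance to every point of $J_hC$.

**Lemma 3.2.** *Let $z\in C$ and $\bar x=J_hz$. Then $\bar x\in C$, and $|Px-\bar x|_h\le|x-\bar x|_h$ for all $x\in X_1$.*

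*Proof.* The inner product of $x$ and $\bar x$ associated with $|\cdot|_h$ equals $\langle x,z\rangle$. Therefore
$$
|x-\bar x|_h^2=\|x-z\|^2+h^2\|A^{1/2}x\|^2+\big(|\bar x|_h^2-\|z\|^2\big).
$$
Replacing $x$ by $Px$ does not increase the first term, because $z\in C$. It does not increase the second, by Assumption 2.1(ii). The choice $x=\bar x$ then gives $P\bar x=\bar x$. ∎

Below, $\hat x_k$ stands either for $x_k^\delta$ or for the stopped sequence $x^\delta_{\min(k,k^*)}$. All statements hold for both.

**Lemma 3.3.** *Let $c_n=2c_3+2nc_2^2L^{-2}$, and suppose $c_nh^2\le1$. For $\bar x\in J_hC$ put*
$$
v_k=\hat x_k-\bar x,\qquad D_k=F(\hat x_k)-F(\bar x),\qquad\tilde\delta=\delta+\|F(\bar x)-y^\dagger\|.
$$
*Then $v_k\in X_1$ and $\mathbb E[|v_{k+1}|_h^2|\mathcal F_k]\le|v_k|_h^2-\eta_kR_k$, where*
$$
R_k=(1-2\eta-c_nh^2)\|D_k\|^2-2\mu h^2\|D_k\|\|v_k\|_{2-a}-c\tilde\delta\big(\tilde\delta+\|D_k\|+h^2\|v_k\|_{2-a}\big).
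$$

*Proof.* Assumption 2.1(iii) gives $\|F_i'(x)v\|\le\sqrt n\,c_2\|v\|_{-a}$. By duality, $g_k\in X_a\subset X_1$ and
$$
\mathbb E[\|A^{1/2}g_k\|^2|\mathcal F_k]\le nc_2^2\|r_k\|^2\le2nc_2^2(\|F(x_k^\delta)-F(\bar x)\|^2+\tilde\delta^2).
$$
Together with Assumption 2.1(ii), this shows that all iterates lie in $X_1$.

Suppose a step is taken at index $k$, which is an $\mathcal F_k$-measurable event. Lemma 3.2 gives $|v_{k+1}|_h\le|v_k-\eta_kg_k|_h$. The $L^2$ part of this norm is bounded by Lemma 3.1. In the other part, the quadratic term was bounded above. By (2.2), the conditional mean of the cross term is
$$
-2\eta_k\langle r_k,F'(x_k^\delta)Av_k\rangle\le2\eta_k\big((\mu\|D_k\|+c_2\tilde\delta)\|v_k\|_{2-a}+c_3\|D_k\|^2\big).
$$
Adding these bounds and using $\eta_k\le L^{-2}$ proves the claim on this event.

If the sequence has stopped, then $v_{k+1}=v_k$ and $\|D_k\|\le(\tau+1)\tilde\delta$. In that case $R_k\le0$, provided $c\ge\tau+1$. ∎

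### 3.2 Approximation of the solution

To use Lemma 3.3, we need points of $J_hC$ close to $x^\dagger$. Set
$$
\varphi_0(h)=\|\min(I,h\Lambda)^sx^\dagger\|.
$$
The function $\varphi_0$ is nondecreasing and tends to $0$ as $h\to0$, while $h^{-s}\varphi_0(h)$ is nonincreasing. If $x^\dagger\in X_s$, then $\varphi_0(h)\le h^s\|x^\dagger\|_s$.

**Lemma 3.4.** *Under Assumption 2.2, for all sufficiently small $h$ there is $\bar x_h\in J_hC$ with*
$$
\|\bar x_h-x^\dagger\|+h\|\bar x_h\|_1+h^{-a}\|\bar x_h-x^\dagger\|_{-a}\le c\varphi_0(h). \tag{3.2}
$$

*Proof.* For $h\le1$, spectral calculus gives
$$
0\le I-J_h\le\min(I,h\Lambda)^2,\qquad h\Lambda J_h\le\min(I,h\Lambda). \tag{3.3}
$$
In case (i), take $\bar x_h=J_hx^\dagger$. Then (3.2) follows, since $\lambda^{-a}\min(1,\lambda)^2\le\min(1,\lambda)^s$ for $\lambda>0$.

In case (ii), we would like to apply $J_h$ to $x^\dagger+h^2Ax^\dagger$, but this need not lie in $C$. We mollify the second term and move it, preserving its moments, to places where (2.3) leaves room.

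*Construction.* Fix an integer $m\ge a$. Choose $\psi\in C_c^\infty(B(0,1))$ with integral one and vanishing moments of orders $1,\dots,m$. Let $H=\Gamma h$, with $\Gamma\ge1$ to be chosen, and put
$$
\psi_H=H^{-d}\psi(\cdot/H),\qquad w=\psi_H*x^\dagger,\qquad f=h^2Aw .
$$
For small $h$, all functions constructed here are supported in a fixed compact subset of $\Omega$.

Take a grid of congruent cubes with diameter in $[H/2,H]$. For each cube $Q$ meeting the support of $f$, let $B_Q$ be the concentric ball of radius $2H$, and let $B_Q'$ be the ball provided by (2.3). Since $\Delta\psi$ has mean zero,
$$
|f|\le c\Gamma^{-2}\operatorname{osc}_{B_Q}x^\dagger\quad\text{on }Q.
$$
Let $v_Q$ vanish outside $B_Q'$, be a polynomial of degree at most $m$ on $B_Q'$, and have the same moments up to order $m$ as $f1_Q$. Scaling and the equivalence of norms on polynomials give
$$
\|v_Q\|_{L^\infty}\le cH^{-d}\|f\|_{L^1(Q)} .
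$$
The set $Q\cup B_Q'$ lies in a ball $B_Q''$ of radius $cH$, and these balls have bounded overlap. None of the constants so far depends on $\Gamma$. By (2.3), the sum $v=\sum_Qv_Q$ therefore satisfies
$$
|v|\le c\Gamma^{-2}\min(x^\dagger-b_-,b_+-x^\dagger),\qquad\|v\|\le c\|f\|.
$$
Fix $\Gamma$ so large that $x^\dagger+v\in C$, and set $\bar x_h=J_h(x^\dagger+v)$.

*Estimates.* Applying the Bramble–Hilbert lemma to a test function on each $B_Q''$ gives $\|v-f\|_{H^{-m-1}}\le ch^{m+1}\|f\|$. Interpolation with the $L^2$ bound yields $\|v-f\|_{H^{-a}}\le ch^a\|f\|$.

For a fixed $\zeta\in C_c^\infty(\Omega)$, interior elliptic regularity and interpolation give $\|\zeta\phi\|_{H^a}\le c\|\phi\|_a$. By duality, $\|\cdot\|_{-a}\le c\|\cdot\|_{H^{-a}}$ for functions with our fixed compact support. Since
$$
\bar x_h-x^\dagger=J_h(v-f)+(I-J_h)(w-x^\dagger),
$$
it follows from (3.3) that the left side of (3.2) is at most
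$$
\varphi_0(h)+c\big(\|f\|+\|w-x^\dagger\|+h^{-a}\|w-x^\dagger\|_{H^{-a}}\big).
$$
Each of the symbols $h^2|\xi|^2|\hat\psi(H\xi)|$, $|1-\hat\psi(H\xi)|$ and $(h|\xi|)^{-a}|1-\hat\psi(H\xi)|$ is at most $c\min(1,h|\xi|)$. So the bracket is bounded by $c\|\min(1,h|\xi|)\widehat{x^\dagger}\|$.

Finally, write $x^\dagger=x'+x''$, where $x'$ is the spectral part with $h\Lambda\le1$. Choose $\zeta$ equal to one on the support of $x^\dagger$. Then
$$
\|\min(1,h|\xi|)\widehat{x^\dagger}\|\le c\big(h\|\nabla(\zeta x')\|+\|\zeta x''\|\big)\le c\big(h\|x'\|_1+\|x''\|\big)\le c\varphi_0(h).
$$
This proves (3.2). ∎

### 3.3 Induction over scales

Fix $s<s'<\theta<s^*$. For a parameter $\beta>0$, put
$$
\varphi(h)=\varphi_0(h)+h^s+\beta h^{s'} .
$$
This function is increasing, tends to $0$ as $h\to0$, and satisfies $\varphi(qh)\ge q^{s'}\varphi(h)$ for $q\in(0,1)$.

The next proof rests on an alternative. If the error oscillates enough at scale $h$, it is already small in the norm of the next scale. Otherwise the residual is large, and Lemma 3.3 forces descent.

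**Proposition 3.1.** *There are $q\in(0,1)$ and $c_*\ge1$, with the same dependence as $c$, and $h_0,\beta>0$, independent of the noisy data, such that the following holds for $h_j=q^jh_0$. If $\delta\le h_i^a\varphi(h_i)$ for all $0\le i<j$, then there is a deterministic index $k_j$ with*
$$
t_{k_j}\le c_*h_j^{-2a},\qquad\mathbb E[\|\hat x_{k_j}-x^\dagger\|^2]\le c_*\varphi(h_j)^2 .
$$

*Proof.* Since $s'<\theta$, we can fix $q$ close to $1$ with $q^{2s'}>1-\theta(1-q^2)$. Since $\theta<s^*$,
$$
\gamma:=\frac{1-2\eta}3\Big(1-\frac{\kappa\theta}{1-\theta}\Big)>0 .
$$
Let $\Theta\ge1$ be large; the requirements on it below do not involve $n$, $h_0$ or $\beta$. Choose $h_0\le1$ so that Lemma 3.4 applies for $h\le h_0$ and $(\kappa+c_n)h_0^2\le\gamma$. Define
$$
V_j(k)=\mathbb E\big[|\hat x_k-\bar x_{h_j}|_{h_j}^2\big]^{1/2}.
$$
We construct indices with $V_j(k_j)\le\Theta\varphi(h_j)$. For $j=0$, take $k_0=1$ and $\beta$ sufficiently large.

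Now let $h=h_j$, with $\delta\le h^a\varphi(h)$. Consider any $k$ such that
$$
V_j(k)\le\Theta\varphi(h),\qquad V_{j+1}(k)>\Theta\varphi(qh). \tag{3.4}
$$
We claim that
$$
V_j(k+1)^2\le V_j(k)^2-c^{-1}\eta_kh^{2a}\Theta^2\varphi(h)^2. \tag{3.5}
$$

*Step 1: the error is not too oscillatory.* Let $v=\hat x_k-\bar x_h$, $U=\mathbb E[\|v\|^2]$ and $W=h^2\mathbb E[\|A^{1/2}v\|^2]$. By (3.2), $|\bar x_h-\bar x_{qh}|_{qh}\le c\varphi(h)$. So for large $\Theta$, (3.4) gives
$$
\begin{aligned}
U+W&\le\Theta^2\varphi(h)^2,\\
U+q^2W&\ge(q^{s'}\Theta-c)^2\varphi(h)^2\ge\big(1-\theta(1-q^2)\big)\Theta^2\varphi(h)^2 .
\end{aligned}
$$
Subtracting, and then substituting back into the second line, we obtain
$$
W\le\theta\,\Theta^2\varphi(h)^2,\qquad U\ge(1-\theta)\Theta^2\varphi(h)^2. \tag{3.6}
$$

*Step 2: interpolation.* Put $M_r=\mathbb E[\|v\|_r^2]^{1/2}$. By (3.6),
$$
h^2(M_1/M_0)^2=h^2+W/U\le\varrho:=h^2+\frac\theta{1-\theta}\le\frac1{1-\theta}.
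$$
By the spectral theorem and Hölder's inequality, $\log M_r$ is convex on $(-\infty,1]$. As $2-a\le1$, its mean slopes on $[-a,2-a]$ and on $[-a,0]$ do not exceed its mean slope on $[0,1]$. Thus
$$
h^2M_{2-a}\le\varrho M_{-a},\qquad h^aM_0\le\varrho^{a/2}M_{-a}.
$$
Let $\bar D=\mathbb E[\|F(\hat x_k)-F(\bar x_h)\|^2]^{1/2}$. By (2.1) and (3.6),
$$
h^2M_{2-a}\le\frac{1+\eta}{c_1}\varrho\bar D,\qquad\bar D\ge c^{-1}\Theta h^a\varphi(h). \tag{3.7}
$$

*Step 3: descent.* Apply Lemma 3.3 with $\bar x=\bar x_h$. By (2.1), (3.2) and (3.7), $\tilde\delta\le ch^a\varphi(h)\le c\bar D/\Theta$. The Cauchy–Schwarz inequality, (3.7) and the definition of $\kappa$ now give
$$
\mathbb E[R_k]\ge\big((1-2\eta)(1-\kappa\varrho)-c_nh^2-c/\Theta\big)\bar D^2\ge(2\gamma-c/\Theta)\bar D^2\ge\gamma\bar D^2
$$
for large $\Theta$. Together with (3.7), this proves (3.5).

*Step 4: conclusion.* Let $k_{j+1}$ be the first $k\ge k_j$ with $V_{j+1}(k)\le\Theta\varphi(qh)$. By induction on $k$, both (3.4) and (3.5) hold for $k_j\le k<k_{j+1}$. Summing (3.5) and using $\sum_k\eta_k=\infty$ shows that $k_{j+1}$ is finite and $t_{k_{j+1}}-t_{k_j}\le ch_j^{-2a}$. A geometric sum bounds $t_{k_j}$. The error bound follows from $V_j(k_j)\le\Theta\varphi(h_j)$ and (3.2). ∎

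### 3.4 Proofs of Theorems 2.1 and 2.2

Under the hypotheses of Theorem 2.2, Assumption 2.2 holds for some small $s>0$. We may therefore treat both theorems together.

*A priori stopping.* Apply Proposition 3.1 to $\hat x_k=x_k^\delta$, and let $t_k\ge c_*h_0^{-2a}$. Let $j$ be the least index for which
$$
\delta>h_j^a\varphi(h_j)\qquad\text{or}\qquad c_*h_{j+1}^{-2a}>t_k .
$$
Then $k_j$ is defined and $t_{k_j}\le c_*h_j^{-2a}\le t_k$, so $k_j\le k$. In the first case, $\varphi(h_j)^2\le t_k\delta^2$. In the second, $\varphi(h_j)\le c\varphi(t_k^{-1/(2a)})$. Summing (3.1) from $k_j$ to $k-1$ gives
$$
\mathbb E[\|e_k\|^2]\le c\big(\varphi(t_k^{-1/(2a)})^2+t_k\delta^2\big). \tag{3.8}
$$

*Discrepancy principle.* Apply Proposition 3.1 to the stopped sequence. Let $0<\delta\le h_0^a\varphi(h_0)$, and let $j\ge1$ be the least index with $h_j^a\varphi(h_j)<\delta$. Then $h_j\le\delta^{1/(a+s)}$, and minimality of $j$ gives $\delta^2t_{k_j}\le c\varphi(h_j)^2$.

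The $i$th mark is independent of $x_i^\delta$ and of the event $\{k^*\ge i\}$. Hence $\mathbb P(k^*=i)=\alpha\,\mathbb P(k^*\ge i,\ \chi_i=1)$, and summing over $i$ yields $\mathbb E[\sum_{i\le k^*}\chi_i]\le1/\alpha$.

Now sum (3.1) over $k_j\le i<k$ on the events $\{i<k^*\}$. This gives
$$
\mathbb E[\|\hat x_k-x^\dagger\|^2]+c_\tau\delta^2\,\mathbb E[t_{\min(k,k^*)}]\le c_*\varphi(h_j)^2+c_\tau\delta^2t_{k_j}+\frac{c\delta^2}{\alpha L^2}.
$$
Letting $k\to\infty$ shows that $k^*<\infty$ almost surely. By Fatou's lemma,
$$
\mathbb E[\|e_{k^*}\|^2]+\delta^2\mathbb E[t_{k^*}]\le c\Big(\varphi(\delta^{1/(a+s)})^2+\frac{\delta^2}{\alpha L^2}\Big). \tag{3.9}
$$

Since $\varphi(h)\to0$ as $h\to0$, estimates (3.8) and (3.9) prove Theorem 2.2. If $x^\dagger\in X_s$, then $\varphi(h)\le(2+\|x^\dagger\|_s)h^s$ as soon as $\beta h^{s'-s}\le1$. Also, $\delta^2/(\alpha L^2)\le\delta^{2s/(a+s)}$ for small $\delta$. This proves Theorem 2.1. ∎

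## 4 Failure of convergence

We now prove Theorem 2.3. The error will be made to follow a chain of quarter circles on a sphere, a curve taken from Hundal's construction [10]. His cone is built around that curve. Here the constraint is a prescribed box, so the steering has to come from the operator. Constants in this section are independent of the starting index $j_0$, which will be chosen large.

### 4.1 The operator

Fix an integer $m\ge a+1$. Let $\phi$ be the $1$-periodic extension of $\phi_0^{(m)}-\phi_0^{(m)}(\cdot-\frac12)$, where $\phi_0\in C_c^\infty(0,\frac12)$ is scaled so that $\|\phi\|_{L^2(0,1)}=1$. For $j\ge j_0$, let $N_j$ be the least power of two with $N_j^a\ge((j+1)^3)!$. These numbers are distinct if $j_0$ is large. Put
$$
u_j(\omega)=\phi(N_j\omega)1_{(0,1)}(\omega).
$$
The $u_j$ are smooth and uniformly bounded. They are orthonormal, because $\phi$ has only odd harmonics. Moreover $\|u_j\|_r\le cN_j^r$ for $r=\pm m$, and hence for $|r|\le m$.

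For $l\ge l_0:=j_0^3$, let $j=\lfloor l^{1/3}\rfloor$ and $\vartheta=\frac\pi2(l^{1/3}-j)$. Define
$$
p_l=\cos\vartheta\,u_j+\sin\vartheta\,u_{j+1},\qquad q_l=-\sin\vartheta\,u_j+\cos\vartheta\,u_{j+1}.
$$
Then
$$
p_{l+1}=\cos\theta_l\,p_l+\sin\theta_l\,q_l,\qquad\theta_l=\tfrac\pi2\big((l+1)^{1/3}-l^{1/3}\big)\le l^{-2/3}. \tag{4.1}
$$
For fixed $i$, the sequence $(\langle q_i,p_l\rangle)_{l\ge i}$ starts at $0$, increases to at most $1$, and decreases to $0$. In particular, it is nonnegative and has total variation at most $2$. Since $j^3\le l<(j+1)^3$ and $(j+2)^3-j^3=O(l^{2/3})$, we also have
$$
\|p_l\|_{-a}\le\frac c{(l+1)!},\qquad l!\le N_{j+1}^a\le l!\,e^{o(l)}. \tag{4.2}
$$

Next choose $\psi\in C_c^\infty((-2,-1)\cup(1,2))$ with vanishing moments of order less than $m$, such that its restriction to $(-2,-1)$ is nonnegative and has norm one. Put
$$
\psi_l(\omega)=2^{l/2}\psi(2^l(\omega+1)),\qquad\psi_l^\circ=\psi_l1_{(-2,-1)}\ge0 .
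$$
The $\psi_l$ have disjoint supports in $(-2,0)$. They satisfy $\|\psi_l\|_{-r}\le c2^{-rl}$ for $0\le r\le m$, and $\|\psi_l^\circ\|_a\le c2^{al}$. Define
$$
Sv=\sum_{l\ge l_0}\frac{2^{al}}{l!}\langle q_l,v\rangle\psi_l,\qquad K=\Lambda^{-a}(I-S),\qquad w=p_{l_0}.
$$
The $\psi_l$ and the $u_j$ have disjoint supports, so $S^2=0$ and $S^*w=0$. In particular $w=K^*\Lambda^aw$.

For $0<\epsilon\le1$, (4.2) gives
$$
\|Sv\|_{-a}\le c\sum_le^{o(l)}(l!)^{-\epsilon/a}\|v\|_{-a+\epsilon},\qquad\|Sv\|_{-a-\epsilon}\le c\sum_le^{o(l)}2^{-\epsilon l}\|v\|_{-a},
$$
and both series converge. The first estimate yields the upper bound in (2.4). The second yields the lower bound, because $v=(I+S)(I-S)v$.

**Lemma 4.1.** *Let $\sigma_l=\sum_{i=l_0}^l\frac{2^{ai}}{i!}\langle q_i,p_l\rangle\psi_i$ and $\hat p_l=p_l+\sigma_l$. Then:*

(i) *$\langle q_l,x-x^\dagger\rangle\ge-c\,l!\,\|K(x-x^\dagger)\|$ for all $x\in C$.*

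(ii) *$\|K\hat p_l\|\le c/(l+1)!$. For sufficiently small $\rho>0$, $x^\dagger+\rho\hat p_l\in C$ for all $l$.*

(iii) *$\sigma_{l_0}=0$ and $\sum_l\|\sigma_{l+1}-\sigma_l\|\le c\sum_{i\ge l_0}2^{ai}/i!$.*

*Proof.* (i) The function $e=x-x^\dagger$ is nonnegative on $(-2,-1)$. Hence
$$
\frac{2^{al}}{l!}\langle q_l,e\rangle=\langle e,\psi_l^\circ\rangle-\langle(I-S)e,\psi_l^\circ\rangle\ge-c2^{al}\|Ke\|.
$$

(ii) We have $(I-S)\hat p_l=p_l-\sum_{i>l}\frac{2^{ai}}{i!}\langle q_i,p_l\rangle\psi_i$, so the norm bound follows from (4.2). The functions $\hat p_l$ are uniformly bounded, vanish on $(1,2)$, and are nonnegative on $(-2,-1)$. On $(0,1)$ we have $x^\dagger=1$. On $(-1,0)\cap\operatorname{supp}\psi_i$ we have $x^\dagger\ge2^{-i}$, while $|\hat p_l|\le c2^{(a+1/2)i}/i!\le c2^{-i}$. These facts give feasibility for small $\rho$.

(iii) This follows from $\langle q_i,p_i\rangle=0$ and the bound on the total variation. ∎

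### 4.2 Proof of Theorem 2.3

Write $e_k=(x_k-x^\dagger)/\rho$, so that $e_1=\hat p_{l_0}$. The maps $I-\eta_kF_i^*F_i$ and $P$ are nonexpansive. Thus $\|e_k\|$ is nonincreasing along every path, and $\|e_k\|\le1$. Apply Lemma 3.1 with $\eta=0$, first to $\tilde x=x^\dagger$ and then to $\tilde x=x^\dagger+\rho\hat p_l$. This gives
$$
\sum_k\eta_k\mathbb E[\|Ke_k\|^2]\le1,\qquad\mathbb E[\|e_{k+1}-\hat p_l\|^2]\le\mathbb E[\|e_k-\hat p_l\|^2]+\frac{c\,\eta_k}{((l+1)!)^2}. \tag{4.3}
$$

Put $T_l=(l!)^2l^{8/9}$ and $k_{l_0-1}=1$. Given $k_{l-1}$, consider the indices $k\ge k_{l-1}$ with $t_k-t_{k_{l-1}}\le T_l$. Their step sizes sum to more than $T_l$. So one of them, which we call $k_l$, satisfies $\mathbb E[\|Ke_{k_l}\|^2]\le1/T_l$. By (4.3),
$$
\mathbb E[\|e_{k_l}-\hat p_l\|^2]\le\mathbb E[\|e_{k_{l-1}}-\hat p_l\|^2]+cl^{-10/9}. \tag{4.4}
$$

Next we change the comparison point. For large $j_0$, Lemma 4.1(iii) gives $\|\sigma_l\|\le1$ for all $l$. Since $p_l\perp\sigma_l$, it follows from (4.1) and Lemma 4.1(i) that
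$$
\begin{aligned}
\|e_{k_l}-\hat p_{l+1}\|^2-\|e_{k_l}-\hat p_l\|^2&\le-2\langle e_{k_l},p_{l+1}-p_l\rangle+4\|\sigma_{l+1}-\sigma_l\|\\
&\le\theta_l^2+c\theta_l\,l!\,\|Ke_{k_l}\|+4\|\sigma_{l+1}-\sigma_l\|.
\end{aligned}
$$
The first two terms in the last line have expectation at most $cl^{-10/9}$. Combining this with (4.4), we obtain
$$
\sup_l\mathbb E[\|e_{k_l}-\hat p_l\|^2]\le c\sum_{l\ge l_0}\Big(l^{-10/9}+\frac{2^{al}}{l!}\Big)\le\frac1{16}
$$
for large $j_0$. This choice of $j_0$ does not depend on $\rho$, the $F_i$ or the step sizes.

As $\|\hat p_l\|\ge1$, we conclude that $\mathbb E[\|e_{k_l}\|^2]\ge\frac9{16}$ for all $l$. The indices $k_l$ tend to infinity, because $K$ is injective and $\mathbb E[\|Ke_{k_l}\|^2]\to0$. Pathwise monotonicity and dominated convergence now give $\mathbb E[\inf_k\|e_k\|^2]\ge\frac9{16}>\frac12$. ∎

## 5 Concluding remarks

For finitely smoothing operators, truncation after each step is compatible with the optimal order of accuracy and with the low cost of stochastic gradients. This depends on a compatibility between the constraint and the scale in which the operator smooths. Theorem 2.3 shows that the tangential cone condition and a source condition cannot replace it.

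Three questions remain open.

1. We do not know whether the range $s<s^*$ is the largest possible. Our argument cannot pass $s=1$, whereas truncation preserves $H^s$ for $s<\frac32$.
2. For $a+s>2$, condition (2.3) excludes, for example, a direct jump from one bound to the other. We do not know whether the optimal rates can fail without it.
3. Severely ill-posed problems, such as Gaussian deblurring, are not covered. By Theorem 2.3, a positive result for them has to use further structure of the operator.

## Appendix A Verification of the examples

**Example 2.1.** Let $d\ge2$ and let $K$ be the X-ray transform. The Fourier slice theorem [17] shows that $\|Kv\|$ is a constant multiple of $\|v\|_{\dot H^{-1/2}(\mathbb R^d)}$. Define $A$ by the closed form
$$
\|A^{1/2}x\|=\inf\{\|\phi\|_{\dot H^{1/2}(\mathbb R^d)}:\ \phi|_\Omega=x\},\qquad x\in H^{1/2}(\Omega).
$$
Truncation commutes with restriction and does not increase the Gagliardo seminorm, so Assumption 2.1(ii) holds. The dual norm is $\|A^{-1/2}v\|=\|v\|_{\dot H^{-1/2}(\mathbb R^d)}$. Hence $K^*K$ is a multiple of $A^{-1}$, which gives $a=1$ and $\mu=0$. Interpolation gives $X_s=H^{s/2}(\Omega)$ for $0\le s\le1$. Split the directions into $n$ sets of equal measure, and let $F_i$ be $\sqrt n$ times the restriction of the data to the $i$th set. Then $L$ is bounded independently of $n$.

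Now replace $Kx$ by $\Phi(Kx)$, where $\Phi\in C^1(\mathbb R)$ acts pointwise, $\Phi(0)=0$, and $1\le\Phi'\le1+\eta$ with $\eta<\frac12$. With $v=x-\tilde x$ we have $F(x)-F(\tilde x)=m_1Kv$ and $F'(x)=m_2K$, for multipliers $m_1,m_2$ with values in $[1,1+\eta]$. Assumption 2.1(i) and (iii) follow. Since $\langle Kv,KAv\rangle\ge0$ and $|m_1m_2-1|\le3\eta$, inequality (2.2) holds with $\mu=3\eta c_2$.

**Example 2.2.** Take $A=-\Delta$. The convolution $K$ is a Fourier multiplier, so Assumption 2.1(iii) holds and $\langle Kv,KAv\rangle\ge0$. The equations may be obtained by splitting the blurred image into patches.

**Example 2.3.** Let $A$ be the Dirichlet Laplacian, so that $X_2=H^2\cap H_0^1$. Then $F_i'(x)v=-(A+x)^{-1}(vF_i(x))$, and
$$
F_i(x)-F_i(\tilde x)-F_i'(\tilde x)(x-\tilde x)=-(A+\tilde x)^{-1}\big((x-\tilde x)(F_i(x)-F_i(\tilde x))\big).
$$
The cone condition follows with $\eta=b_+/\lambda_1$.

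The map $A+x:X_2\to X$ is an isomorphism, uniformly in $x\in C$. By duality, $\|F_i'(x)v\|$ is comparable to $\|vw_i\|_{-2}$. The $w_i$ are uniformly bounded in $H^2$. Comparison with the case $x=b_+$ and the strong maximum principle bound $\sum_iw_i$ below by a positive constant. As $d\le3$, multiplication by $w_i$ and by $(\sum_iw_i)^{-1}$ is therefore uniformly bounded on $X_2$, and hence on $X_{-2}$. This proves Assumption 2.1(iii) with $a=2$.

## References

[1] H. Brezis and G. Stampacchia. Sur la régularité de la solution d'inéquations elliptiques. *Bull. Soc. Math. France*, 96:153–180, 1968.

[2] C. Clason, B. Kaltenbacher, and E. Resmerita. Regularization of ill-posed problems with non-negative solutions. arXiv:1805.01722, 2018.

[3] P. L. Combettes. The geometry of monotone operator splitting methods. arXiv:2310.08443, 2023.

[4] I. Daubechies, G. Teschke, and L. Vese. Iteratively solving linear inverse problems under general convex constraints. *Inverse Probl. Imaging*, 1:29–46, 2007.

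[5] M. V. de Hoop, L. Qiu, and O. Scherzer. An analysis of a multi-level projected steepest descent iteration for nonlinear inverse problems in Banach spaces subject to stability constraints. *Numer. Math.*, 129:127–148, 2015.

[6] B. Eicke. Iteration methods for convexly constrained ill-posed problems in Hilbert space. *Numer. Funct. Anal. Optim.*, 13:413–429, 1992.

[7] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[8] M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, 2nd edition, 2011.

[9] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72:21–37, 1995.

[10] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57:35–61, 2004.

[11] T. Jahn and B. Jin. On the discrepancy principle for stochastic gradient descent. arXiv:2004.14625, 2020.

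[12] T. Jahn, L. Pillaud-Vivien, and A. Schertzer. Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273, 2026.

[13] B. Jin, Z. Zhou, and J. Zou. On the convergence of stochastic gradient descent for nonlinear ill-posed problems. *SIAM J. Optim.*, 30:1421–1450, 2020. Numbering refers to the arXiv version of July 2019.

[14] Q. Jin. On convergence rates of stochastic mirror descent method under the discrepancy principle. arXiv:2611.38552, 2026.

[15] Q. Jin, X. Lu, and L. Zhang. Stochastic mirror descent method for linear ill-posed problems in Banach spaces. arXiv:2207.06584, 2022.

[16] B. Kaltenbacher and K. Van Huynh. Iterative regularization for constrained minimization formulations of nonlinear inverse problems. arXiv:2101.05482, 2021.

[17] F. Natterer. *The Mathematics of Computerized Tomography*. SIAM, 2001.

[18] M. Piana and M. Bertero. Projected Landweber method and preconditioning. *Inverse Problems*, 13:441–463, 1997.

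[19] Y. Zhang and B. Hofmann. Two new non-negativity preserving iterative regularization methods for ill-posed inverse problems. arXiv:2002.04474, 2020.
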